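\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\lex}{lex}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\gate}{gate}
\DeclareMathOperator{\move}{move}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\TARSKI}{\mathit{TARSKI}}

\title{A Randomized Lower Bound of $\Omega(k\,n^{1/10})$ for Finding\\ a Tarski Fixed Point in Dimension $k\ge n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the Knaster--Tarski theorem, a monotone map from the grid $\{0,\dots,n-1\}^k$ to itself has a fixed point, and iterating the map finds one with $O(nk)$ queries. We study how many queries are necessary when the dimension is large.

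We prove that every bounded-error randomized algorithm needs $\Omega\bigl(k\cdot\min\{n,k\}^{1/10}\bigr)$ queries, even when the fixed point is promised to be unique. For $k\ge n$ this is $\Omega(k\,n^{1/10})$. In that range, the bound of Br\^anzei, Phillips, and Recker (2024) is $\Omega(k)$. The strongest previous bound we know of is $\Omega(k\,n^{0.0072})$, which Li, Ma, Yang, and Zhao (2026) proved for quantum, and hence randomized, algorithms.
\end{abstract}

\section{Introduction}

The Knaster--Tarski theorem \cite{Tar55} says that an order-preserving map of a complete lattice to itself has a fixed point. Computing such a point on a grid captures several well-studied tasks, including solving simple stochastic games and finding pure equilibria of supermodular games \cite{EPRY20}.

Write $\mathcal{L}_n^k=\{0,\dots,n-1\}^k$ and order this set coordinate by coordinate. A map $f:\mathcal{L}_n^k\to\mathcal{L}_n^k$ is monotone if $f(x)\le f(y)$ whenever $x\le y$. An algorithm learns about $f$ through queries, each of which names a point $x$ and returns the whole vector $f(x)$. The randomized query complexity is the least $Q$ for which some algorithm, on every monotone $f$, makes at most $Q$ queries in expectation and outputs a fixed point with probability at least $9/10$.

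Recursive search algorithms are efficient when $k$ is small compared with $n$. When $k\ge n$, the best algorithm we know of follows the path $\mathbf{0},f(\mathbf{0}),f(f(\mathbf{0})),\dots$ and uses $O(nk)$ queries. Br\^anzei, Phillips, and Recker \cite{BPR24} proved a lower bound of $\Omega(k+k\log n/\log k)$, which settles the case of constant $n$. The remaining question in high dimensions is how the cost per dimension grows with $n$. Li, Ma, Yang, and Zhao \cite{LMYZ26b} showed that it grows polynomially: $\Omega(k\,n^{0.0072})$ queries are needed once $k>n^{2/203}$.

\subsection{Our Contributions}

\begin{definition}[$\TARSKI(n,k)$]
The input is an oracle for a monotone map $f:\mathcal{L}_n^k\to\mathcal{L}_n^k$. The required output is a point $x$ with $f(x)=x$.
\end{definition}

\begin{theorem}\label{thm:main}
For all $n,k\ge 2$, the randomized query complexity of $\TARSKI(n,k)$ is
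\[
\Omega\bigl(k\cdot\min\{n,k\}^{1/10}\bigr).
\]
The bound holds even under the promise that the fixed point is unique.
\end{theorem}

\begin{corollary}
For $k\ge n\ge2$, the randomized and deterministic query complexities of $\TARSKI(n,k)$ are $\Omega(k\,n^{1/10})$.
\end{corollary}

Thus for $k\geq n$ the exponent of $n$ rises from $0.0072$ to $0.1$. A second choice of parameters gives a smaller improvement throughout the range in which \cite{LMYZ26b} state their explicit exponent.

\begin{proposition}\label{prop:wide}
For $n\ge 2$ and $k\ge n^{2/203}$, the randomized query complexity of $\TARSKI(n,k)$ is $\Omega(k\,n^{0.011})$.
\end{proposition}

Unlike the bound of \cite{LMYZ26b}, ours do not cover quantum algorithms. They also do not improve on earlier work when $k$ is fixed and $n$ grows.

The hard functions are built recursively. A \emph{box} is a set $\B=\prod_{i=1}^d\{0,\dots,n_i-1\}$. It has dimension $d$, side lengths $n_1,\dots,n_d$, least point $\bot$, and greatest point $\top$.

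\begin{definition}[Signed instance]
A \emph{signed instance} on $\B$ is a pair $(f,\beta)$ of monotone maps $f:\B\to\B$ and $\beta:\B\to\{-1,0,1\}$ such that $f$ has exactly one fixed point $a$, and $\beta(a)=0$. A query at $x$ returns $f(x)$ and the \emph{sign} $\beta(x)$.
\end{definition}

For a list with entries in $\{-1,0,1\}$, let $\lex$ be its first nonzero entry, or $0$ if there is none. For $w\in\B$, put $\gate(-1,w)=\bot$, $\gate(0,w)=w$, and $\gate(1,w)=\top$. Our first operation forces several instances to be solved one after another.

\begin{definition}[Chain]
The \emph{chain} of signed instances $(f_1,\beta_1),\dots,(f_p,\beta_p)$ on $\B$ is defined on $\B^p$. At a point $(x_1,\dots,x_p)$, its $j$-th output block is
\[
\gate\bigl(\lex(\beta_1(x_1),\dots,\beta_{j-1}(x_{j-1})),\,f_j(x_j)\bigr),
\]
and its sign is $\lex(\beta_1(x_1),\dots,\beta_p(x_p))$.
\end{definition}

The second operation stacks copies of $\B$ along a diagonal. A \emph{column} with $m$ cells is the box with side lengths $mn_1,\dots,mn_d$. Its \emph{cells} are the translates $j\cdot(n_1,\dots,n_d)+\B$ for $0\le j<m$, and they carry increasing integer labels.

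A point $x$ of the column \emph{addresses} the cell with $j=\lfloor x_1/n_1\rfloor$, and the label of this cell is the \emph{address} of $x$. The \emph{local point} $\hat x\in\B$ is obtained from $x-j\cdot(n_1,\dots,n_d)$ by clamping each coordinate to its range in $\B$. For a label $\ell$ and a point $w\in\B$, define
\[
\move(x,\ell,w)=
\begin{cases}
\text{the greatest point of the previous cell} & \text{if $\ell$ is below the address of $x$,}\\
\text{the translate of $w$ in the addressed cell} & \text{if $\ell$ is the address of $x$,}\\
\text{the least point of the next cell} & \text{if $\ell$ is above the address of $x$.}
\end{cases}
\]
Here ``previous'' and ``next'' are relative to the cell addressed by $x$.

\begin{definition}[Double relay]\label{def:relay}
Fix an integer $M\ge1$. A \emph{double relay} is specified by an odd \emph{target} $t\in\{1,3,\dots,2M-1\}$ and the following signed instances on $\B$, called its \emph{components}. For each $c\in\{1,2\}$ there are \emph{posts} $P^c_u=(f^c_u,\beta^c_u)$ for $0\le u\le 2M$, and one more instance $J^c=(f^c_*,\beta^c_*)$. Put $t^1=t$ and $t^2=2M-t$.

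A point has the form $z=(x^1,y^1,x^2,y^2)$, and we call the pair $(x^c,y^c)$ \emph{relay $c$}. The block $x^c$ lies in a column with labels $1,3,\dots,2M-1$. The block $y^c$ lies in a column with labels $0,1,\dots,2M$. Let $u^c$ and $v^c$ be their addresses, and form the list
\begin{equation}\label{eq:list}
\begin{aligned}
\bigl(\,&\sgn(u^1+u^2-2M),\ \ \beta^1_{u^1}(\hat x^1),\ \ \beta^2_{u^2}(\hat x^2),\ \ \sgn(t-u^1),\\
&\sgn(v^1-u^1),\ \ \beta^1_*(\hat y^1),\ \ \sgn(v^2-u^2),\ \ \beta^2_*(\hat y^2)\,\bigr).
\end{aligned}
\end{equation}
Let $g^1(z)$, $g^2(z)$, and $\beta(z)$ be the $\lex$ of its first four, six, and eight entries, respectively. The sign of the double relay is $\beta$.

Its map acts on relay $c$ as follows, where $x,y,u,v$ stand for $x^c,y^c,u^c,v^c$:
\[
x\mapsto\move\bigl(x,\ell_x,f^c_u(\hat x)\bigr),\qquad y\mapsto\move(y,\ell_y,w).
\]
Here $\ell_y=u+\lex\bigl(\beta^c_u(\hat x),\sgn(t^c-u)\bigr)$, and $\ell_x$ and $w$ depend on the parity of $v$.
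\begin{itemize}
\item If $v$ is even, then $\ell_x$ is $v+\lex\bigl(\beta^c_v(\hat y),\sgn(t^c-v)\bigr)$ clamped to $[1,2M-1]$, and $w=f^c_v(\hat y)$. Note that $\ell_x$ is odd because $v\ne t^c$.
\item If $v$ is odd, then $\ell_x=v$ and $w=\gate\bigl(g^c(z),f^c_*(\hat y)\bigr)$.
\end{itemize}
\end{definition}

\begin{definition}[The family $\D_h$]\label{def:family}
Fix integers $n_0\ge2$ and $M,p\ge1$. The distribution $\D_0$ picks $a$ uniformly from $\{0,\dots,n_0-1\}$ and sets $f(x)=a$ and $\beta(x)=\sgn(x-a)$ on this one-dimensional box. A sample of $\D_{h+1}$ is a chain of $p$ double relays. Their targets are uniform, their components are drawn from $\D_h$, and all these choices are independent.
\end{definition}

Informally, the two blocks of a relay leapfrog from post to post towards the target, and a post reveals the direction of travel only when it is solved. An algorithm can work on one location in each relay at a time. It can therefore run a ternary search, and we prove that it cannot do much better. At the target, the blocks $y^1$ and $y^2$ rest in odd cells, where they receive the fresh instances $J^1$ and $J^2$ in sequence.

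So a double relay multiplies the cost by about $\log_3M+2$, the dimension by $4$, and the average side length by about $3M/2$. For $M=6666$, the cost per dimension grows by about $2.5\approx(10^4)^{1/10}$, while the average side grows by less than $10^4$. The chains make the cost concentrated, which lets us repeat the step with almost no loss.

Several ingredients come from earlier work. An extra monotone sign is part of the problem $\textsc{Tarski}^*$ of \cite{CL22}. The chain is a version of the chain constructor of \cite{LMYZ26b}, and is related to the rule in \cite{BPR24} that corrects the first wrong coordinate. Hiding the answers of an ordered search in smaller instances, and mirroring the result onto an antichain, is the amplification scheme of \cite{CGLRY26,LW26,LMYZ26b}.

Our gain has two sources. First, we analyze the search up to an additive constant, allowing parallel and interrupted work (Lemma~\ref{lem:count}). This matters because a constant factor lost at each level of the recursion lowers the final exponent. Second, the odd cells reuse half of the coordinates after the search ends.

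\subsection{Related Work}

\paragraph{Algorithms.}
The $O(\log^k n)$ recursive binary search of \cite{DQY11} was improved in \cite{FPS22,CL22,CLY26}. More recently, \cite{CGLRY26} obtained $O(5^k(\log n)^{\lceil\log_2 k\rceil})$ queries for $k\ge3$, and \cite{CGLY26} obtained $(\log n)^{O(\log^2k)}$ queries and time.

\paragraph{Lower bounds in low dimensions.}
A randomized bound of $\Omega(\log^2n)$ for $k=2$ appears in \cite{EPRY20}. The exponent of $\log n$ is now known to be unbounded as $k$ grows \cite{CGLRY26,LW26,LMYZ26b}. In particular, \cite{CGLRY26} prove a bound of $(\log n/\operatorname{polylog}k)^{\Omega(\log k)}$ for zero-error algorithms. For fixed $k\geq 2$, \cite{Zol26} proves a deterministic bound of $\Omega((\log n)^{2+\lfloor\log_3(k/2)\rfloor})$.

\paragraph{Lower bounds in high dimensions.}
The result of \cite{BPR24} was followed by a randomized bound of $\Omega(k\log^2n/\log k)$ \cite{BPR25} and a quantum bound of $\Omega(k\log n)$ \cite{LMYZ26a}. Besides the polynomial bound quoted above, \cite{LMYZ26b} prove a quantum bound of $\Omega(k\log^2n)$ for $k\ge4$.

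\section{Properties of the family $\D_h$}

We check that both operations produce signed instances, and then describe what a query reveals. We use the following observation about two lists $e,e'$ of equal length:
\begin{quote}
$(\ast)$ Suppose $e_i\le e'_i$ for every $i$ such that all earlier entries of both lists are zero. Then $\lex(e)\le\lex(e')$.
\end{quote}
Indeed, at the first index where either list is nonzero, we have $e_i=-1$ or $e'_i=1$.

\begin{lemma}
A chain of signed instances is a signed instance.
\end{lemma}
\begin{proof}
Both $\lex$ and $\gate$ are monotone, so the map and the sign of the chain are monotone. At a fixed point, $x_1$ is the fixed point of $f_1$. Hence $\beta_1(x_1)=0$, so $x_2$ is the fixed point of $f_2$, and so on. The resulting point is fixed and has sign $0$.
\end{proof}

\begin{lemma}\label{lem:mono}
The map and the sign of a double relay are monotone.
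\end{lemma}
\begin{proof}
Let $z\le z'$, and mark quantities computed at $z'$ by primes. Addresses are monotone. If a block has the same address at $z$ and $z'$, then its two local points are ordered as well.

The first entry of \eqref{eq:list} is monotone. If it vanishes at both points, then $u^1$ and $u^2$ are unchanged, so entries $2,3,4,5,7$ do not decrease. If entry $5$ also vanishes at both points, then $v^1$ is unchanged and entry $6$ does not decrease. The same holds for entries $7$ and $8$. By $(\ast)$, the functions $g^1,g^2,\beta$ are monotone.

Now fix a relay. We have $\ell_y\le\ell_y'$: this follows from $(\ast)$ if $u=u'$, and otherwise from $u'\ge u+2$. We also have $\ell_x\le\ell_x'$. This is clear if $v=v'$. If $v<v'$, then before clamping $\ell_x\le v+1$ and $\ell'_x\ge v$, and both numbers are odd. Finally, when the address of a block is unchanged, the third argument of its $\move$ does not decrease.

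It remains to prove $\move(x,\ell,w)\le\move(x',\ell',w')$ in any column, given that $x\le x'$, that $\ell\le\ell'$, and that $w\le w'$ if the addresses agree. With equal addresses this follows directly from the definition. Suppose the addresses are $j<j'$. There are three cases.
\begin{description}
\item[Case 1: $\ell\le j$.] The greatest point of the cell labeled $j$ lies between the two outputs.
\item[Case 2: $\ell'\ge j'$.] The least point of the cell labeled $j'$ lies between the two outputs.
\item[Case 3: $j<\ell\le\ell'<j'$.] The first output is at most the least point of the cell labeled $\ell$, and the second is at least the greatest point of that cell.
\end{description}
In each case the first output is at most the second.
\end{proof}

\begin{lemma}
A double relay has exactly one fixed point, and its sign there is $0$.
\end{lemma}
\begin{proof}
A fixed point $z$ exists by Lemma~\ref{lem:mono} and Tarski's theorem. The equation $\move(x,\ell,w)=x$ forces $\ell$ to be the address of $x$, the point $x$ to lie in the addressed cell, and $\hat x=w$. So in relay $c$ we have $\ell_x=u$ and $\ell_y=v$, and $\hat x$ is the fixed point of $P^c_u$. It follows that $v=u+\sgn(t^c-u)$.

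Suppose $u<t^c$. Then $v=u+1$ is even and $v<t^c$. The local point $\hat y$ is the fixed point of $P^c_v$, so $\ell_x=v+1\ne u$, a contradiction. The case $u>t^c$ is symmetric. Hence $u^c=v^c=t^c$ in both relays, which determines $x^1$ and $x^2$.

Now $g^1(z)=0$, so $\hat y^1$ is the fixed point of $J^1$. Then $g^2(z)=0$, so $\hat y^2$ is the fixed point of $J^2$. Thus $z$ is determined, and all entries of \eqref{eq:list} vanish.
\end{proof}

Consequently $\D_h$ is supported on signed instances. A double relay consists of four columns with $2(3M+1)$ cells in total, so the box of $\D_h$ has
\begin{equation}\label{eq:size}
\text{dimension } d_h=(4p)^h\quad\text{and average side length } n_0r^h,\qquad\text{where } r=\frac{3M+1}{2}.
\end{equation}

We say that a query $z$ to a double relay \emph{visits} the following components, for each $c\in\{1,2\}$:
\begin{itemize}
\item the post $P^c_{u^c}$, at the point $\hat x^c$;
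\item the post $P^c_{v^c}$, at the point $\hat y^c$, provided $|v^c-u^c|=1$;
\item the instance $J^c$, at the point $\hat y^c$, provided $g^c(z)=0$.
\end{itemize}
A visit \emph{opens} the component if the component has sign $0$ at the visited point.

\begin{lemma}\label{lem:local}
The answer of a double relay at $z$ is determined by $z$, the answers of the visited components at the visited points, and the values $\sgn(t^c-j)$ for the posts $P^c_j$ that $z$ opens. Whether a component is visited does not depend on that component.
\end{lemma}
\begin{proof}
Suppose $v$ is even and $|v-u|\ne1$ in some relay. Then $|v-u|\ge3$. So $\ell_x$ is strictly on the same side of $u$ as $v$ is, and $\ell_y\ne v$. Hence neither $P^c_v$ nor $\sgn(t^c-v)$ affects the answer.

Every other use of the target occurs inside a $\lex$, after the sign of the corresponding visited post. It therefore matters only if that post is opened. Finally, $f^c_*$ and $\beta^c_*$ matter only when $g^c(z)=0$, and $g^c$ does not involve $J^c$.
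\end{proof}

\section{Lower bounds}

For an algorithm run on a signed instance, let $\tau$ be the number of queries preceding the first query of sign $0$. If there is no such query, put $\tau=\infty$. For a positive integer $T$, a distribution over signed instances on a common box is \emph{$(T,\delta)$-hard} if every algorithm has $\Pr[\tau<T]\le\delta$.

In bounding probabilities or expectations that involve $\tau$, we may fix the algorithm's coins. We may also let it query forever, since further queries cannot increase $\tau$. We write $s_+=\max\{s,0\}$.

\subsection{Lower bound for chains}

\begin{lemma}\label{lem:chain}
Let $0<\theta<1$, and suppose every algorithm has $\Ex[\theta^\tau]\le\nu$ on a distribution $\D$. Then every algorithm has $\Ex[\theta^\tau]\le\nu^p$ on the chain of $p$ independent samples $I_1,\dots,I_p$ of $\D$.
\end{lemma}
\begin{proof}
Let $\tau_j$ count the queries preceding the first one at which the first $j$ blocks all have sign $0$. Thus $\tau_0=0$ and $\tau_p=\tau$. The first $\tau_j$ answers depend only on $I_1,\dots,I_j$, and hence so does $\tau_j$.

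Fix $I_1,\dots,I_{j-1}$ with $\tau_{j-1}<\infty$. From query $\tau_{j-1}+1$ onwards, forward the $j$-th block of each query to $I_j$, and stop if its sign is $0$. Until then, the reply suffices to answer the query to the chain. This is an algorithm for $I_j$ that makes at most $\tau_j-\tau_{j-1}$ queries before one of sign $0$. Hence $\Ex[\theta^{\tau_j}\mid I_1,\dots,I_{j-1}]\le\nu\,\theta^{\tau_{j-1}}$. The same inequality is trivial if $\tau_{j-1}=\infty$. Induction on $j$ finishes the proof.
\end{proof}

\subsection{Lower bound for double relays}

Fix a deterministic algorithm and all the components of a double relay, but not the target. Each of the $M$ targets $t$ then gives an execution, which we call \emph{run $t$}.

Call $P^1_u$ and $P^2_{2M-u}$ the two \emph{copies of position $u$}. In each relay, a query visits one odd position and at most one even position, which is adjacent to the odd one. The positions that a given query visits and opens do not depend on $t$. By Lemma~\ref{lem:local}, the answer depends on $t$ only through $\sgn(t-u)$ for the opened positions $u$.

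For $1\le u\le 2M-1$, let $t(u)$ be the odd number among $u$ and $u-1$. We call the components \emph{good} if, for every such $u$ and each of its two copies, none of the first $T$ visits to that copy in run $t(u)$ opens it.

For each copy of position $t$, count the queries of run $t$ that precede its first opening. Let $\rho_t\le\sigma_t$ be the two counts, which may be infinite.

\begin{lemma}\label{lem:count}
If the components are good, then for every integer $U$,
\[
\sum_t\Bigl(U-\frac{\sigma_t}{T}\Bigr)_+\le\frac5{18}\cdot3^U .
\]
\end{lemma}
\begin{proof}
A \emph{charge} is a triple $(t,q,c)$ such that $q\le\rho_t$ and the $q$-th query of run $t$ visits position $t$ in relay $c$. For an integer $i$, let $s_t(i)$ be the number of charges $(t,q,c)$ with $q\le iT$, divided by $T$. Put $S(i)=\sum_ts_t(i)$. These quantities vanish for $i\le0$.

\paragraph{Step 1: grouping the runs.}
We maintain disjoint \emph{groups}, each an interval of consecutive targets, with two properties after step $q$. The targets that belong to groups are those with $\rho_t\ge q$. Runs in the same group have received the same first $q$ answers.

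Initially there is a single group. In step $q$, the runs of a group make the same query and open the same positions. Take these positions $u$ one at a time. Each time, replace every current piece of the group by its part strictly below $u$ and its part strictly above $u$, and discard empty parts. The final pieces are the new groups, and both properties persist. When both parts of a piece are nonempty, record a \emph{split} $(u,q)$. The number of groups is at most one more than the number of splits so far.

After a split at $u$, no piece or group contains $u$ or has targets on both sides of $u$. A later split at $u'$ needs a single piece with targets on both sides of $u'$, so one of those targets lies strictly between $u$ and $u'$. Thus the positions of distinct splits are at distance at least $2$.

Consider a split $(u,q)$ caused by an opening in relay $c$. Just before step $q$, the group in question contains $u$ if $u$ is odd, and contains both $u-1$ and $u+1$ if $u$ is even. In particular it contains $t(u)$. By goodness, its common run has visited this copy of $u$ at $T$ distinct steps $q'<q$. At each such step, the odd position $t$ visited in relay $c$ is within distance $1$ of $u$. So $t$ belongs to the group, and $(t,q',c)$ is a charge. Assign these $T$ charges to the split.

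No charge is assigned to two splits, because the positions that one query visits in one relay are at distance at most $1$.

\paragraph{Step 2: $S(i)\le3^i-1$ for $i\ge0$.}
At any step, each group accounts for at most two charges, one per relay. For $i\geq 1$, summing over the steps $(i-1)T+1,\dots,iT$ gives
\[
T\bigl(S(i)-S(i-1)\bigr)\le2T+2\sum_{\text{splits }(u,q):\ q<iT}\min\{T,\ iT-q\}.
\]
The $T$ charges of a split $(u,q)$ occur at distinct steps before $q$. So at least $\min\{T,iT-q\}$ of them occur by step $(i-1)T$. Different splits have disjoint sets of charges, so the last sum is at most $T\,S(i-1)$. Therefore $S(i)\le3S(i-1)+2$, which proves the claim.

\paragraph{Step 3: a run that finishes early has many charges.}
We show that each target satisfies
\begin{equation}\label{eq:target}
\Bigl(U-\frac{\sigma_t}T\Bigr)_+\le\frac12s_t(U-1)+\frac12s_t(U-2)+\sum_{j\ge3}s_t(U-j).
\end{equation}
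Put $R=U-\rho_t/T$ and $F=U-\sigma_t/T$. We may assume $0<F\le R$.

In run $t$, one copy of $t$ receives at least $T$ visits among the first $\rho_t$ queries, and all of them are charges. Discarding the steps after $(U-j)T$ shows that this copy contributes at least $\min\{1,(R+1-j)_+\}$ to $s_t(U-j)$. Its total contribution to the right side of \eqref{eq:target} is therefore at least $\max\{R/2,\,R-1\}$.

The other copy receives at least $T$ visits among the first $\sigma_t$ queries. Discarding the steps after $\min\{\rho_t,(U-j)T\}$ shows that it contributes at least $F+1-\max\{j,R\}$ to $s_t(U-j)$. Its contributions are also nonnegative. We use its term $j=1$ when $R\le1$, and its terms $j=1,2$ otherwise. The right side of \eqref{eq:target} is then at least
\[
\begin{cases}
R/2+F/2\ \ge\ F&\text{if }R\le1,\\
R/2+(F+1-R)/2+(F-1)/2\ =\ F&\text{if }1\le R\le2,\\
(R-1)+(F+1-R)\ =\ F&\text{if }R\ge2.
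\end{cases}
\]
This proves \eqref{eq:target}. Summing it over $t$ and applying Step 2 gives the bound $3^U\bigl(\frac16+\frac1{18}+\frac1{18}\bigr)=\frac5{18}\cdot3^U$.
\end{proof}

\begin{proposition}\label{prop:step}
Let $\D$ be $(T,\delta)$-hard. Let $U,G$ be positive integers, let $1<b<3$, and set
\[
\mu=1+\frac{5(b-1)\,3^U}{9(3-b)\,M}+4M\delta\,b^{U+2}.
\]
Form a chain of $p$ double relays with uniform targets and components from $\D$, all independent. The resulting distribution is $\bigl(GT,\ \mu^p\,b^{G-p(U+2)}\bigr)$-hard.
\end{proposition}
\begin{proof}
Consider first one double relay and a deterministic algorithm for it. Fix a target and all components but one. By Lemma~\ref{lem:local}, the run can be simulated with one query to the remaining component per visit to it. So one of the first $T$ visits opens that component with probability at most $\delta$.

Applying this to the runs $t(u)$ shows that the components fail to be good with probability at most $2(2M-1)\delta$. We apply it also to $J^1$ and $J^2$ in the run with the actual target $t$. Outside an event of probability at most $4M\delta$, the components are good and neither $J^c$ is opened in its first $T$ visits.

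Suppose this is the case. A query with $g^1=0$ opens both copies of $t$, so none of the first $\sigma_t$ queries visits $J^1$. A query with $g^2=0$ opens $J^1$, so none of the first $\sigma_t+T$ queries visits $J^2$. A query of sign $0$ opens $J^2$. Hence $\tau\ge\sigma_t+2T$, and so
\[
U+2-\tau/T\le X,\qquad\text{where } X=(U-\sigma_t/T)_+ .
\]

Fix good components. The target is still uniform, so Lemma~\ref{lem:count} gives
\[
\Ex\bigl[(X-i)_+\bigr]\le\frac{5\cdot3^{U-i}}{18M}\qquad\text{for every integer } i\ge0 .
\]
The convex function $b^X$ lies below its linear interpolation at the integers, that is,
\[
b^X\le1+(b-1)X+\sum_{i\ge1}(b-1)^2b^{i-1}(X-i)_+ .
\]
Taking expectations over the target, we get
\[
\Ex[b^X]\le1+\frac{5\cdot3^U}{18M}(b-1)\Bigl(1+\frac{b-1}{3-b}\Bigr)=1+\frac{5(b-1)3^U}{9(3-b)M}.
\]
The exceptional event contributes at most $4M\delta\,b^{U+2}$ to $\Ex[b^{U+2-\tau/T}]$. Altogether, this expectation is at most $\mu$.

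Now apply Lemma~\ref{lem:chain} with $\theta=b^{-1/T}$. On the chain, every algorithm has $\Ex[b^{-\tau/T}]\le\mu^pb^{-p(U+2)}$. Markov's inequality gives $\Pr[\tau<GT]\le\mu^pb^{G-p(U+2)}$.
\end{proof}

\subsection{Lower bound for the grid}

The box of $\D_h$ has unequal sides. Only their average matters, since a long coordinate can be written as a sum of short ones.

\begin{lemma}\label{lem:grid}
Suppose $\D_h$ is $(T,\delta)$-hard with $\delta\le10^{-3}$. If $r^h\le n-1$ and $(n_0+1)d_h\le k$, then the randomized query complexity of $\TARSKI(n,k)$ is at least
\[
\frac{k\,T}{6(n_0+1)\,d_h},
\]
even for functions with a unique fixed point.
\end{lemma}
\begin{proof}
Let $L=\lfloor k/((n_0+1)d_h)\rfloor\ge1$, and let $(f,\beta)$ be the chain of $L$ independent samples of $\D_h$. With $\theta=100^{-1/T}$, every algorithm has $\Ex[\theta^\tau]\le\delta+0.01\le0.011$ on $\D_h$. By Lemma~\ref{lem:chain} and Markov's inequality, every algorithm for the chain satisfies
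\begin{equation}\label{eq:tail}
\Pr[\tau\le LT/2]\le10^L\cdot0.011^L\le0.11 .
\end{equation}

To a coordinate of the chain with side length $n_i$, allot $\lceil(n_i-1)/(n-1)\rceil$ coordinates of $\mathcal{L}_n^k$. By \eqref{eq:size}, this uses at most $Ld_h\bigl(1+n_0r^h/(n-1)\bigr)\le k$ coordinates.

The encoding $E$ writes each value as a sum over its allotted coordinates, filling them from left to right, and sets unallotted coordinates to $0$. The decoding $D$ adds up each allotted set and caps the sum at $n_i-1$. Both maps are monotone, and $D\circ E$ is the identity. So $E\circ f\circ D$ is monotone, and its only fixed point is $E(a)$, where $a$ is the fixed point of $f$.

Run an algorithm for $\TARSKI(n,k)$ on $E\circ f\circ D$. Each of its queries costs one query to the chain. When it outputs $y$, query $D(y)$. If the output is correct, this last query has sign $0$, so the algorithm made at least $\tau$ queries. By \eqref{eq:tail}, it makes more than $LT/2$ queries with probability at least $0.9-0.11$. Its expected cost on some input is therefore at least $LT/3$. The lemma follows since $L\ge k/(2(n_0+1)d_h)$.
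\end{proof}

In both proofs below we take $\delta=1/n_0$, so that $\D_0$ is $(1,\delta)$-hard. We may assume $k>n_0$. Otherwise the claimed bounds are $\Omega(1)$, which already holds for constant functions.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose
\[
n_0=2.5\cdot10^8,\quad M=6666,\quad p=2500,\quad U=9,\quad b=9/8,\quad G=25120 .
\]
Then $\delta=4\cdot10^{-9}$, $d_h=10^{4h}$, and $r<10^4$. In Proposition~\ref{prop:step},
\[
\mu=1+\frac{729}{6666}+26664\cdot\delta\cdot(9/8)^{11}<1+0.10937+0.0004<e^{0.1042}.
\]
Since $\ln(9/8)>0.1177$ and $G-11p=-2380$,
\[
\mu^pb^{G-11p}<\exp(2500\cdot0.1042-2380\cdot0.1177)<e^{-19.6}<\delta .
\]
By induction, $\D_h$ is $(25120^h,\delta)$-hard for every $h\geq 0$.

Take the largest $h\geq 0$ with $10^{4h}\le\min\{n-1,\ k/(n_0+1)\}$, so that $10^{4h}=\Omega(\min\{n,k\})$. Lemma~\ref{lem:grid} gives a lower bound of $\Omega(k\cdot2.512^h)$. As $2.512>10^{0.4}$, this is $\Omega(k\cdot\min\{n,k\}^{1/10})$.
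\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wide}]
Choose $n_0=6^{258}$, $M=3^{256}$, $p=4$, $U=256$, $b=2$, and $G=360$. Then $\mu=1+\frac59+\frac49=2$ and $\mu^pb^{G-p(U+2)}=2^{-668}<\delta$. So $\D_h$ is $(360^h,\delta)$-hard, with $d_h=16^h$ and $281.6<\ln r<281.7$.

Take the largest $h$ allowed by Lemma~\ref{lem:grid}. Since $\ln16/\ln r<2/203$ and $k\ge n^{2/203}$, we have $h\ge\ln n/\ln r-O(1)$. The lemma gives $\Omega(k\cdot22.5^h)$, and $\ln22.5/\ln r>0.011$.
\end{proof}

\section{An upper bound for the family $\D_h$}

With the parameters of Theorem~\ref{thm:main}, we showed that $\D_h$ requires $\Omega(d_h^{1.1})$ queries. A sharper analysis of this family could add at most $0.01$ to the exponent.

\begin{proposition}
Let $M=6666$ and $p=2500$. A deterministic algorithm that does not see signs finds the fixed point of every instance in the support of $\D_h$ with at most $Q_h=2\cdot27500^h\le2d_h^{1.11}$ queries.
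\end{proposition}
\begin{proof}
We construct by induction an algorithm whose last query is the fixed point. Two queries suffice for $h=0$.

Consider a double relay with components from $\D_h$. If $x^c$ and $y^c$ both lie in cells with the odd label $u$, then the output block for $x^c$ reveals $f^c_u(\hat x^c)$. If moreover $\hat x^c$ is the fixed point of $P^c_u$, then the output block for $y^c$ has address $u+\sgn(t^c-u)$. The two relays can be used simultaneously, so $Q_h$ queries compare the target with any two odd positions.

Two comparisons reduce a set of at most $2\cdot3^j-1$ candidates to at most $2\cdot3^{j-1}-1$. Since $M\le2\cdot3^8-1$, eight such stages identify $t$. A ninth stage solves both copies of position $t$. With $x^1$ and $x^2$ at their final values, two more stages solve $J^1$ and then $J^2$.

We solve the blocks of a chain in order, keeping solved blocks at their fixed points. The total is $2500\cdot11\cdot Q_h=Q_{h+1}$ queries.
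\end{proof}

\section{Discussion}

For $k\ge n$, the number of queries needed per dimension lies between $\Omega(n^{1/10})$ and $O(n)$. We have not determined the correct exponent, and in particular we leave open whether path following is optimal in high dimensions. Our counting argument uses classical transcripts, so it also remains open whether the exponent $1/10$ holds for quantum algorithms.

\end{document}
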